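\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Existence of exact fits in simple finite mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When is a given distribution a mixture of $k$ components with prescribed density ratios? Tasche (2014) showed that such an exact fit exists if the likelihood equations for the weights have a positive solution. For $k=2$, two moment inequalities tell whether this happens. We extend them to a sequence of explicit moment conditions for arbitrary $k$. There is a unique exact fit if and only if one of these conditions holds. We then show that this criterion is optimal in two respects. First, for $k\ge3$ positive and linearly independent component densities, no finite collection of moments decides the existence of an exact fit, unless the density ratios take only finitely many values. Second, for bounded and non-degenerate density ratios, our conditions use $m$ moments to settle all cases outside a band of width $\exp(-\Theta(m^{1/(k-2)}))$, and no choice of $m$ moments achieves a better order of the exponent. As an application, we determine all possible positions of the covariate shift estimate of the class probabilities relative to the maximum likelihood estimate, for any number of classes.
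\end{abstract}

\section{Introduction}
\label{se:intro}

A finite mixture model is called simple if its components are known and only their weights have to be estimated. Maximum likelihood (ML) estimation of the weights has been studied for decades \cite{peters,tsm}. It is a standard way to adjust a classifier or a credit rating system to a new population \cite{saerens}. Tasche \cite{tasche2014} found a justification for the method which does not need the model to be correct. If the ML weights are all positive, then the components can be modified, without any change to their density ratios, in such a way that the mixture reproduces the target distribution exactly.

His theorem assumes that positive ML weights exist. For two components this assumption is equivalent to two moment inequalities. Tasche remarked, without proof, that nothing comparably simple is available for more components, and asked how existence can be recognised in that case \cite[Remark~2]{tasche2014}. In this note, we replace the assumptions of his theorem by a necessary and sufficient moment criterion, and we determine how simple any such criterion can be.

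In Section~\ref{se:fit}, we discuss earlier work and prove the criterion (Theorem~\ref{th:fit}). In Section~\ref{se:finite}, we identify the models with positive densities in which finitely many moments suffice (Theorem~\ref{th:finite}). In Section~\ref{se:rate}, we show that our criterion has the best possible order of accuracy for a given number of moments (Theorem~\ref{th:rate}). Section~\ref{se:quant} contains an application to multi-class quantification, and Section~\ref{se:concl} a summary.

\section{The exact fit property}
\label{se:fit}

We work in the following setting. Functions that agree almost everywhere are identified.

\begin{assumption}\label{as:basic}
$(\Omega,\mathcal H,\mu)$ is a measure space and $g>0$ is the $\mu$-density of a probability measure $\Prob$, with expectation $\E$. For some $k\ge2$, $f=(f_1,\ldots,f_k)^T$ is a vector of measurable functions with values in $[0,\infty)$ and $\sum_j f_j>0$.
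\end{assumption}

Only the ratios of the $f_j$ matter in this section, and the $f_j$ need not integrate to one. In particular, $\mu=\Prob$ may be an empirical measure. We write $e_1,\ldots,e_k$ for the unit vectors of $\R^k$ and $\one$ for their sum. Let $\Delta$ be the simplex of probability vectors, $\Delta_i=\{q\in\Delta:q_i=0\}$ its facets and $\partial\Delta=\bigcup_i\Delta_i$.

An \emph{exact fit} of $g$ consists of weights $p\in\Delta\setminus\partial\Delta$ and probability densities $g_1,\ldots,g_k$ such that $g=\sum_j p_j\,g_j$ and $g_j=h\,f_j$ for all $j$, with a common function $h$. If $f_k>0$, the last requirement says that $g_j/g_k=f_j/f_k$.

\medskip
\noindent\textbf{Problem.} \emph{Decide from moments of $\Prob$ whether $g$ has an exact fit.}
\medskip

With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, put
\begin{equation}\label{eq:T}
T_j(q)\ =\ \E\Bigl[\frac{f_j}{q\cdot f}\Bigr],\qquad q\in\Delta,\ j=1,\ldots,k.
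\end{equation}
We call $p\in\Delta$ a vector of \emph{ML weights} if $T_j(p)\le1$ for all $j$. The earlier results closest to the problem are these:
\begin{itemize}
\item \textbf{Exact fit.} Theorem~1 of \cite{tasche2014} assumes $f_k>0$ and a solution $p\in\Delta\setminus\partial\Delta$ of $T_1(p)=\ldots=T_k(p)$. It concludes that there is an exact fit, which is unique if $f_1-f_k,\ldots,f_{k-1}-f_k$ are linearly independent. The extensions to scaled density ratios \cite{tasche2022} and general label spaces \cite{tasche2026} likewise describe fits through the solutions of non-linear equations.
\item \textbf{Two components.} For $k=2$ and $f_1\ne f_2$, such a solution exists if and only if
\begin{equation}\label{eq:two}
\E[f_1/f_2]>1\qquad\text{and}\qquad\E[f_2/f_1]>1,
\end{equation}
see \cite[Example~4.3.1]{tsm} and \cite[Remark~2]{tasche2014}.
\item \textbf{Kuhn--Tucker conditions.} The inequalities $T_j(p)\le1$ are the familiar optimality conditions for mixture likelihoods \cite{peters,lindsay}, log-optimal portfolios \cite{algoet} and rational inattention \cite{caplin}. Ni, Altmeier and Fisch \cite{ni} recently used them to test whether a class receives weight zero. For $k>2$, their test needs the maximiser of the likelihood on a face of $\Delta$.
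\end{itemize}

The following lemma is classical (cf.~\cite{lindsay,algoet}). We include a proof to make clear that no integrability condition is involved.

\begin{lemma}\label{le:ML}
Under Assumption~\ref{as:basic}, ML weights $p$ exist. They satisfy $p\cdot f>0$, and $T_j(p)=1$ whenever $p_j>0$. The set of all ML weights is $K=\{q\in\Delta:q\cdot f=p\cdot f\}$.
\end{lemma}

\begin{proof}
We may assume $\sum_jf_j=1$. Then $q\mapsto\E[\log(q\cdot f)]\in[-\infty,0]$ is upper semi-continuous by Fatou's lemma and finite at $\one/k$. Let $p$ be a maximiser and $V=f_j/(p\cdot f)$. Comparison with $(1-t)\,p+t\,e_j$ gives $\E[t^{-1}\log(1+t\,(V-1))]\le0$. For $t\le1/2$ the integrand is at least $-2\log2$, and it increases to $V-1$ as $t\downarrow0$. Hence $T_j(p)\le1$.

For any ML weights $p$, finiteness of the $T_j(p)$ implies $p\cdot f>0$. Therefore $\sum_jp_j\,T_j(p)=1$, which forces $T_j(p)=1$ if $p_j>0$. If $q$ is another vector of ML weights, then $U=(q\cdot f)/(p\cdot f)$ satisfies $\E[U]\le1$ and $\E[1/U]\le1$. Since $U+1/U>2$ where $U\neq 1$, we obtain $U=1$. Conversely, $q\cdot f=p\cdot f$ implies $T_j(q)=T_j(p)$.
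\end{proof}

To formulate the criterion, let $Y_{ij}=f_j/\sum_{l\ne i}f_l$ for $i,j=1,\ldots,k$. For $n\ge0$ define
\begin{equation}\label{eq:Tn}
T^{(n)}_{ij}(q)\ =\ \sum_{r=0}^n\E\Bigl[Y_{ij}\,\Bigl(1-\sum_{l\ne i}q_l\,Y_{il}\Bigr)^r\Bigr],\qquad q\in\Delta_i.
\end{equation}
If $\E[Y_{ij}]=\infty$, this function is identically $\infty$. Otherwise it is a polynomial of degree at most $n$ which is convex on $\Delta_i$. The \emph{moment condition of order $n$} is
\begin{equation}\tag{$M_n$}
\max_{j}\,T^{(n)}_{ij}(q)\ >\ 1\qquad\text{for all } i=1,\ldots,k\text{ and } q\in\Delta_i.
\end{equation}
There is nothing to check for an index $i$ with $\E[Y_{ii}]=\infty$. For the other indices $\sum_{l\ne i}Y_{il}=1$. Consequently, $(M_n)$ depends on $\Prob$ only through the moments
\begin{equation}\label{eq:moments}
\E\Bigl[Y_{ij}\prod_{l\ne i}Y_{il}^{\alpha_l}\Bigr],\qquad\sum_{l\ne i}\alpha_l\le n,
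\end{equation}
where for each $i$ one of the $k-1$ exponents may be fixed at zero. This leaves at most $k^2\,(n+1)^{k-2}$ moments.

\begin{theorem}\label{th:fit}
Under Assumption~\ref{as:basic}, the following statements hold:
\begin{itemize}
\item[a)] The functions $g_j=g\,f_j/(p\cdot f)$ are the same for all ML weights $p$. They satisfy $g=\sum_jp_j\,g_j$ and $\int g_j\,d\mu\le1$, with equality if $p_j>0$. The exact fits of $g$ are precisely the tuples $(p,g_1,\ldots,g_k)$ with ML weights $p\notin\partial\Delta$.
\item[b)] $(M_n)$ implies $(M_{n+1})$, and the following are equivalent:
\begin{itemize}
\item[(i)] $g$ has one and only one exact fit.
\item[(ii)] $g$ has an exact fit, and $f_1-f_k,\ldots,f_{k-1}-f_k$ are linearly independent.
\item[(iii)] $(M_n)$ holds for some $n\ge0$.
\end{itemize}
\item[c)] For $k=2$, each of the conditions $(M_n)$ is the same as \eqref{eq:two}.
\end{itemize}
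\end{theorem}

\begin{proof}
a) Since $\int g_j\,d\mu=T_j(p)$, Lemma~\ref{le:ML} gives the properties of the $g_j$. In particular, positive ML weights yield an exact fit. Conversely, an exact fit with weights $q$ and components $h\,f_j$ has $h=g/(q\cdot f)$, so that $T_j(q)=\int h\,f_j\,d\mu=1$ for all $j$.

b) The set $K$ from Lemma~\ref{le:ML} is the non-empty intersection of $\Delta$ with a translate of the linear space $\{z:z\cdot\one=0,\ z\cdot f=0\}$. This space is zero if and only if the $f_j-f_k$, $j<k$, are linearly independent. If it is not zero, then $K$ meets $\partial\Delta$ and contains either no positive vector or infinitely many. By a), both (i) and (ii) are therefore equivalent to $K\cap\partial\Delta=\emptyset$, that is, to
\begin{equation}\label{eq:boundary}
\max_jT_j(q)>1\qquad\text{for all }q\in\partial\Delta.
\end{equation}
For $q\in\Delta_i$, the geometric series $\sum_{r\ge0}Y_{ij}\,(1-\sum_{l\ne i}q_l\,Y_{il})^r$ has non-negative terms and sum $f_j/(q\cdot f)$. With our conventions this is also true where $q\cdot f=0$. Hence $T^{(n)}_{ij}(q)\uparrow T_j(q)$, and $(M_n)$ implies both $(M_{n+1})$ and \eqref{eq:boundary}. Conversely, under \eqref{eq:boundary} the relatively open sets $\{q\in\Delta_i:\max_jT^{(n)}_{ij}(q)>1\}$ increase to $\Delta_i$. By compactness, they equal $\Delta_i$ for all $i$ once $n$ is large.

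c) For $k=2$ the facet $\Delta_1$ is the point $e_2$, and $T^{(n)}_{11}(e_2)=\E[f_1/f_2]$ while $T^{(n)}_{12}(e_2)\le1$. The other facet is symmetric.
\end{proof}

\begin{remark}\label{rm:anchor}
Theorem~\ref{th:fit} contains both Theorem~1 of \cite{tasche2014} and criterion \eqref{eq:two}. Part a) is Tasche's argument combined with Lemma~\ref{le:ML}. The new element is condition (iii), which needs no solution of the likelihood equations. For instance, if for every $i$ there is a set of positive measure on which only $f_i$ is positive, then $(M_0)$ holds for every $g$.
\end{remark}

\section{When do finitely many moments suffice?}
\label{se:finite}

For $k\ge3$, the order $n$ in Theorem~\ref{th:fit} may depend on $g$. We now ask whether a better choice of moments could avoid this. The components are kept fixed while $g$ varies.

\begin{assumption}\label{as:pos}
$k\ge3$, and $f_1,\ldots,f_k$ are positive and linearly independent probability densities with respect to $\mu$. Their linear span is $\cL$. The set of all positive probability densities with respect to $\mu$ is $\cG$.
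\end{assumption}

Under Assumption~\ref{as:pos} the ML weights of $g\in\cG$ are unique, and $g$ has no exact fit if and only if they lie in $\partial\Delta$.

A \emph{moment space} is a finite-dimensional vector space $\Phi$ of real measurable functions on $\Omega$ that contains the constants. Dimension $m+1$ corresponds to $m$ moments. For $g,g'\in\cG$ we write $g\sim_\Phi g'$ if the integrals $\int\varphi\,g\,d\mu$ and $\int\varphi\,g'\,d\mu$ are finite and equal for all $\varphi\in\Phi$. We call $\Phi$ \emph{decisive} if $g\sim_\Phi g'$ implies that both or neither of $g$ and $g'$ have an exact fit. Thus the functions in $\Phi$ may be tailored to $f$, and the rule that turns the moments into a decision is arbitrary.

\begin{theorem}\label{th:finite}
Under Assumption~\ref{as:pos}, the following statements hold:
\begin{itemize}
\item[a)] There is a decisive moment space if and only if, outside a null set, the vector $f/f_k$ takes only finitely many values.
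\item[b)] If the products $f_j\,f_l$, $j\le l$, are linearly independent, then a moment space is decisive if and only if it contains $f_j/(q\cdot f)$ for all $j$ and all $q\in\partial\Delta$.
\end{itemize}
\end{theorem}

We prepare the proof with two normalisations. Multiplying $\mu$ by $\sum_jf_j/k$ and dividing all densities by this function, we may assume that
\begin{equation}\label{eq:norm}
\mu(\Omega)=1\qquad\text{and}\qquad\sum_jf_j=k.
\end{equation}
For a given moment space $\Phi$, we may assume in the proof of Theorem~\ref{th:finite} also that
\begin{equation}\label{eq:int}
1/\min_jf_j\ \text{ and all }\varphi\in\Phi\text{ are $\mu$-integrable.}
\end{equation}
Indeed, let $W=1/\min_jf_j+\sum_r|\varphi_r|$ for a basis $(\varphi_r)$ of $\Phi$. The matrices $G_n=\int\min(1,n/W)\,ff^T d\mu$ converge to the invertible matrix $G=\int ff^Td\mu$. Hence $z_n=G_n^{-1}\one$ tends to $G^{-1}\one=\one/k$. For large $n$ the function $h_0=\min(1,n/W)\,(z_n\cdot f)$ is thus positive, $\int h_0\,f\,d\mu=\one$, and $h_0\,W$ is bounded. Replace $d\mu$ by $h_0\,d\mu$ and each $g$ by $g/h_0$, and keep $f$. This achieves \eqref{eq:int} and preserves Assumption~\ref{as:pos} and \eqref{eq:norm}. The null sets, the measures $\Prob$ and the functions $T_j$ are unchanged, and so is the meaning of the theorem.

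We repeatedly use the following fact about linear functionals:
\begin{itemize}
\item[(L)] Let $v,v_1,\ldots,v_r$ be integrable. If $\int\sigma\,v\,d\mu=0$ for every bounded measurable $\sigma$ with $\int\sigma\,v_1\,d\mu=\ldots=\int\sigma\,v_r\,d\mu=0$, then $v$ is a linear combination of $v_1,\ldots,v_r$.
\end{itemize}
Call a positive function $h$ \emph{admissible} if $h$ and $1/h$ are bounded and $\int h\,f\,d\mu=\one$. For example, $1+t\,\sigma$ is admissible if $\sigma$ is bounded, $\int\sigma\,f\,d\mu=0$ and $|t|$ is small. For admissible $h$, the density $h\,(q\cdot f)$ has ML weights $q$. (For finite $\Omega$, the sets of densities with given ML weights are the logarithmic Voronoi cells studied in \cite{alexandr}.) Define
\begin{equation}\label{eq:J}
J(q,h)=\int\frac{h\,ff^T}{q\cdot f}\,d\mu,\qquad a_i(q,h)=J(q,h)^{-1}e_i,\qquad\psi_{i,q,h}=\frac{a_i(q,h)\cdot f}{q\cdot f}.
\end{equation}
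The matrix $J(q,h)$ is positive definite, depends continuously on $q\in\Delta$ by \eqref{eq:int}, and satisfies $J(q,h)\,q=\one$. The next proof identifies $\psi_{i,q,h}$ as the influence function of the $i$-th weight at a point where this weight vanishes.

\begin{lemma}\label{le:psi}
If $\Phi$ is decisive, then $\psi_{i,q,h}\in\Phi$ for all $i$, all $q\in\Delta_i$ and all admissible $h$.
\end{lemma}

\begin{proof}
A finite-dimensional space is closed under convergence in measure. So we may assume $q_j>0$ for $j\ne i$. Let $\sigma$ be bounded with $\int\sigma\,\varphi\,(q\cdot f)\,d\mu=0$ for all $\varphi\in\Phi$. For small $|t|$, the function $g^t=(h+t\,\sigma)\,(q\cdot f)$ belongs to $\cG$, and $g^t\sim_\Phi g^0$. As $g^0$ has ML weights $q\in\partial\Delta$, none of these $g^t$ has an exact fit.

For $p\in\R^k$ near $q$ with $p_i\ge0$, let
\begin{equation}\label{eq:Psi}
\Psi(p,t)\ =\ \int\frac{g^t\,f}{p\cdot f}\,d\mu-\one.
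\end{equation}
Here $p\cdot f\ge(q\cdot f)/2$, so by \eqref{eq:int} the map $\Psi$ is continuously differentiable up to the boundary $p_i=0$. For $p_i<0$ set $\Psi(p,t)=2\,\Psi(p-p_ie_i,t)-\Psi(p-2\,p_ie_i,t)$. This extension is continuously differentiable near $(q,0)$. At that point, $\Psi=0$, $\partial_p\Psi=-J(q,h)$ and $\partial_t\Psi=\int\sigma\,f\,d\mu$. The implicit function theorem provides a curve $p(t)$ with $\Psi(p(t),t)=0$, $p(0)=q$ and
\begin{equation}\label{eq:slope}
p_i'(0)\ =\ \int\sigma\,\psi_{i,q,h}\,(q\cdot f)\,d\mu.
\end{equation}
If this number were not zero, all entries of $p(t)$ would be positive for small $t$ of suitable sign. Multiplying $\Psi(p(t),t)=0$ by $p(t)$ would show that they sum to one, and $g^t$ would have an exact fit. Hence the integral in \eqref{eq:slope} vanishes, and (L) gives the claim.
\end{proof}

\begin{lemma}\label{le:span}
If the products $f_j\,f_l$, $j\le l$, are linearly independent and $q\in\Delta_i$, then $q$ and the vectors $a_i(q,h)$ with admissible $h$ span $\R^k$.
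\end{lemma}

\begin{proof}
Suppose that $b\ne0$ is orthogonal to all these vectors. Put $a=a_i(q,1)$ and $a'=J(q,1)^{-1}b$. For bounded $\sigma$ with $\int\sigma\,f\,d\mu=0$, differentiation of $b^TJ(q,1+t\,\sigma)^{-1}e_i=0$ at $t=0$ gives
$$\int\sigma\,\frac{(a'\cdot f)\,(a\cdot f)}{q\cdot f}\,d\mu\ =\ 0.$$
By (L), $(a'\cdot f)\,(a\cdot f)=(q\cdot f)\,(z\cdot f)$ for some $z\in\R^k$. By assumption, this is an identity of polynomials in $f$. Therefore $a'$ or $a$ is a non-zero multiple of $q$, so that $b$ or $e_i$ is a non-zero multiple of $J(q,1)\,q=\one$. This contradicts $b\cdot q=e_i\cdot q=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
In b), sufficiency follows from \eqref{eq:boundary} and necessity from Lemmas~\ref{le:psi} and~\ref{le:span}. If $f/f_k$ takes finitely many values, then the functions of $f/f_k$ form a decisive moment space.

Now suppose that $\Phi$ is decisive and that the support $Z$ of the $\mu$-distribution of $f$ in $(0,\infty)^k$ is infinite. We derive a contradiction. Continuous functions of $f$ are regarded as functions on $Z$. An identity between them holds almost everywhere if and only if it holds everywhere on $Z$.

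\emph{Step 1. If $y=f_l/f_j$ takes infinitely many values on $Z$, then there is a subspace $N_{jl}$ of codimension one in $\cL$ such that}
\begin{equation}\label{eq:star}
y\,v\in\cL\quad\text{and}\quad\int y\,v\,d\mu=\int v\,d\mu\qquad\text{for all }v\in N_{jl}.
\end{equation}
For $q=(1-s)\,e_j+s\,e_l$, $0\le s<1$, and admissible $h$, consider the hyperplane
$$N(s,h)\ =\ \bigl\{z\cdot f:\ z^TJ(q,h)\,(e_l-e_j)=0\bigr\}\ \subset\ \cL.$$
The $k-1$ vectors $q$ and $a_i(q,h)$, $i\notin\{j,l\}$, are mapped by $J(q,h)$ to $\one$ and the $e_i$. They are thus linearly independent, and the corresponding functions span $N(s,h)$. By Lemma~\ref{le:psi}, $v/(q\cdot f)\in\Phi$ for all $v\in N(s,h)$.

If $N(s,h)\ne N(s,1)$ for some $h$, the two hyperplanes span $\cL$, and $\Phi$ contains $f_j/(q\cdot f)=1/(1-s+s\,y)$. For different $s$ these functions are linearly independent, because $y$ takes infinitely many values. So for all but finitely many $s$ we have $N(s,h)=N(s,1)$ for all $h$. By continuity of $J$, the same is true for $s=0$. Put $N_{jl}=N(0,1)$. For $v\in N_{jl}$ we have shown that $\int h\,v\,(y-1)\,d\mu=0$ for all admissible $h$. Taking $h=1$ and $h=1+t\,\sigma$ and using (L), we obtain \eqref{eq:star}.

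\emph{Step 2. In the situation of Step 1, $f/f_j$ is a rational function of $y$ on $Z$, except where $y$ lies in a certain finite set.}
Choose $v_0\in\cL\setminus N_{jl}$ and $\lambda\in\R^k$ such that all entries of $f-v_0\,\lambda$ belong to $N_{jl}$. By \eqref{eq:star} there is a constant matrix $B$ with $y\,(f-v_0\,\lambda)=Bf$, that is, $(y\,I-B)\,f=y\,v_0\,\lambda$. Where $y$ is not an eigenvalue of $B$, the positive vector $f$ is therefore a multiple of $(y\,I-B)^{-1}\lambda$. This proves the claim.

Since $Z$ is infinite, we may number the components so that $f_2/f_1$ takes infinitely many values. Step 2 gives non-zero rational functions $\rho=(\rho_1,\ldots,\rho_k)$, with $\rho_1(t)=1$ and $\rho_2(t)=t$, such that $f/f_1=\rho(f_2/f_1)$ on a set $Z_0\subset Z$ on which $f_2/f_1$ takes infinitely many values. Let $R$ be the linear span of the $\rho_j$. For $v=z\cdot f\in\cL$ write $\bar v=z\cdot\rho\in R$. If $v$ and $w=v\,f_l/f_j$ are both in $\cL$, restriction to $Z_0$ shows that $\bar w=\bar v\,\rho_l/\rho_j$.

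Call a pair $(j,l)$ \emph{moving} if $\rho_l/\rho_j$ is not constant. Steps 1 and 2 apply to every moving pair, and
\begin{equation}\label{eq:N}
N_{jl}\ =\ \{v\in\cL:\ \bar v\,\rho_l/\rho_j\in R\}.
\end{equation}
Indeed, the right-hand side contains the hyperplane $N_{jl}$. It is not all of $\cL$, since otherwise the finite-dimensional space $R$ would contain all powers of $\rho_l/\rho_j$.

\emph{Step 3. The map $v\mapsto\bar v$ is injective.}
Let $\cL_0$ be its kernel. For a moving pair, \eqref{eq:star} and \eqref{eq:N} show that multiplication by $f_l/f_j$ maps $\cL_0$ into itself and preserves integrals there. If $(j,l)$ is not moving, then $(j,r)$ and $(r,l)$ are both moving for some $r\in\{1,2\}$, and the same conclusion follows by composition. For $v=z\cdot f\in\cL_0$ we get
$$\int\frac{v^2}{f_1}\,d\mu\ =\ \sum_lz_l\int v\,\frac{f_l}{f_1}\,d\mu\ =\ \Bigl(\sum_lz_l\Bigr)\int v\,d\mu\ =\ \Bigl(\int v\,d\mu\Bigr)^2.$$
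Thus $v/f_1$ has variance zero under $f_1\,d\mu$ and is constant. The constant is $\bar v=0$.

\emph{Step 4. One component is a harmonic mean of two others.}
By Step 3, the $\rho_j$ are linearly independent, and all pairs with $j\ne l$ are moving. Step 2 for the pairs $(1,3)$ and $(2,3)$, restricted to $Z_0$, shows that $t$ is a rational function of $\rho_3(t)$ and also of $\rho_3(t)/t$. Degrees multiply under composition, so both functions have degree one. Write $\rho_3(t)=(\alpha t+\beta)/(\gamma t+\delta)$ with $\alpha\delta\ne\beta\gamma$. Linear independence of $1$, $t$ and $\rho_3$ gives $\gamma\ne0$. Then $\rho_3(t)/t$ can have degree one only if $\beta=0$.

Hence $1/\rho_1$, $1/\rho_2$ and $1/\rho_3$ satisfy a linear relation with three non-zero coefficients. These do not all have the same sign, since there are points at which all $\rho_j$ are positive. For a suitable ordering $(j,l,r)$ of $(1,2,3)$ we therefore have $1/\rho_r=\xi/\rho_j+\zeta/\rho_l$ with $\xi,\zeta>0$, or
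$$\rho_l\ =\ \xi\,\rho_r\,\rho_l/\rho_j+\zeta\,\rho_r.$$
By \eqref{eq:N}, $f_r\in N_{jl}$. So $f_r\,f_l/f_j$ belongs to $\cL$ and has integral one. Step 3 now yields $f_l=\xi\,f_r\,f_l/f_j+\zeta\,f_r$, and integration gives $\xi+\zeta=1$. By the inequality between harmonic and arithmetic means,
$$f_r\ =\ (\xi/f_j+\zeta/f_l)^{-1}\ \le\ \xi\,f_j+\zeta\,f_l,$$
with strict inequality where $f_j\ne f_l$. Both sides have integral one. Hence $f_j=f_l$, which contradicts Assumption~\ref{as:pos}.
\end{proof}

\begin{remark}
\begin{itemize}
\item[a)] Theorem~\ref{th:finite}~a) applies to any three or more distinct normal densities, for example. Whereas two moments suffice for two such components, no finite number suffices for three. By Remark~\ref{rm:anchor}, positivity of the $f_j$ cannot be dropped.
\item[b)] Suppose that $\Omega$ consists of $N$ rating grades with distinct values of $y=f_2/f_1$, and that the products $f_j\,f_l$ are linearly independent. The functions $1/(1-s+s\,y)$, $0<s<1$, span all functions on $\Omega$. By Theorem~\ref{th:finite}~b), $N-1$ moments are needed, which amounts to the entire rating distribution.
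\end{itemize}
\end{remark}

\section{The accuracy attainable with $m$ moments}
\label{se:rate}

A fixed finite set of moments will in general leave some cases undecided. To measure how many, define for $g\in\cG$ and a moment space $\Phi$
\begin{align*}
d(g)&\ =\ \inf\Bigl\{\int|g-g'|\,d\mu:\ g'\in\cG\text{ has no exact fit}\Bigr\},\\
\varepsilon(\Phi)&\ =\ \sup\bigl\{d(g):\ g\sim_\Phi g'\text{ for some }g'\in\cG\text{ without exact fit}\bigr\}.
\end{align*}
Thus $\varepsilon(\Phi)$ is the width of the band within which the moments can fail to confirm an exact fit. Let $\varepsilon_m$ be the infimum of $\varepsilon(\Phi)$ over all moment spaces of dimension at most $m+1$ whose elements are integrable with respect to each $f_j\,d\mu$.

\begin{theorem}\label{th:rate}
In addition to Assumption~\ref{as:pos}, suppose that all ratios $f_j/f_l$ are bounded, that the products $f_j\,f_l$, $j\le l$, are linearly independent, and that the distribution of $(f_1,\ldots,f_{k-2})/f_{k-1}$ under $f_1\,d\mu$ is at least a positive multiple of Lebesgue measure on some ball in $\R^{k-2}$. Then there are constants $c,C>0$, depending only on $f$ and $\mu$, such that:
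\begin{itemize}
\item[a)] $(M_n)$ holds for every $g\in\cG$ with $d(g)>C\,e^{-c\,n}$.
\item[b)] For all $m\ge1$,
$$\exp\bigl(-C\,m^{1/(k-2)}\bigr)\ \le\ \varepsilon_m\ \le\ C\,\exp\bigl(-c\,m^{1/(k-2)}\bigr).$$
The upper bound is achieved with the moments \eqref{eq:moments}.
\end{itemize}
\end{theorem}

\begin{proof}
We assume \eqref{eq:norm}, which does not affect $d$ or $\varepsilon_m$. Then $\delta\le f_j\le k$ for some $\delta>0$, and \eqref{eq:int} holds for all moment spaces under consideration. The constants $c,C$ may change from line to line.

a) Suppose that $(M_n)$ fails at $q\in\Delta_i$. Estimating the tail of the geometric series, we find
$$T_j(q)\le1+\kappa^2\quad\text{for all }j,\qquad\text{where }\kappa=\bigl((k/\delta)\,(1-\delta/k)^{n+1}\bigr)^{1/2}.$$
We show that $d(g)\le C\kappa$. As $d(g)\le2$, we may assume that $\kappa$ is small. From $\sum_jq_j\,T_j(q)=1$ we get $q_j\,(1-T_j(q))\le\kappa^2$. So $T_j(q)\ge1-\kappa$ if $q_j\ge\kappa$. Obtain $q'\in\Delta_i$ from $q$ by setting the entries below $\kappa$ to zero and renormalising. Then $|q'-q|\le C\kappa$. Let
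$$\beta_j=T_j(q')-1\ \text{ if }q'_j>0,\qquad\beta_j=\max\bigl(T_j(q')-1,0\bigr)\ \text{ if }q'_j=0.$$
We have $q'\cdot\beta=0$. Also $|\beta|\le C\kappa$, because the $T_j$ are Lipschitz continuous uniformly in $g$. With $G=\int ff^Td\mu$, the function $v=(G^{-1}\beta)\cdot f$ satisfies $\int v\,f\,d\mu=\beta$ and $|v|\le\eta$, where $\eta=C\kappa<1$. Therefore
$$g'\ =\ (1-\eta)\,g+\bigl(\eta-(1-\eta)\,v\bigr)\,(q'\cdot f)$$
belongs to $\cG$, and $\int|g-g'|\,d\mu\le2\,\eta$. Moreover,
$$\int\frac{g'\,f_j}{q'\cdot f}\,d\mu\ =\ (1-\eta)\,\bigl(T_j(q')-\beta_j\bigr)+\eta\ \le\ 1.$$
Thus $g'$ has ML weights $q'\in\partial\Delta$ and no exact fit.

b) If $g'$ has no exact fit, then $(M_n)$ fails for $g'$ and for every $g$ with the same moments \eqref{eq:moments}. The upper bound follows from a) by choosing the largest $n$ with $k^2\,(n+1)^{k-2}\le m$. It is trivial for $m<k^2$.

For the lower bound, put $D=k-2$ and let $q^0$ be the centre of $\Delta_k$. By Lemma~\ref{le:span}, there are admissible $h_1,\ldots,h_{k-1}$ such that $q^0$ and the $a_k(q^0,h_r)$ form a basis of $\R^k$. For $s\in[-1,1]^D$ define
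$$q(s)=q^0+\tau\sum_{j=1}^Ds_j\,(e_j-e_{k-1}),\qquad u_j=\tau\,\frac{f_j-f_{k-1}}{q^0\cdot f},\quad j=1,\ldots,D.$$
Then $q(s)\cdot f=(1+s\cdot u)\,(q^0\cdot f)$. Fix $\tau>0$ so small that $|u_j|\le1/(4D)$ and, for all $s\in[-1,1]^D$, the first $k-1$ entries of $q(s)$ are positive and $q(s)$ and the $a_k(q(s),h_r)$ still form a basis. Now let $\Phi$ be any of the moment spaces in the definition of $\varepsilon_m$, and write $\varepsilon=\varepsilon(\Phi)$. Consider a function $\sigma$ with
\begin{equation}\label{eq:sigma}
|\sigma|\le1\qquad\text{and}\qquad\int\sigma\,\varphi\,d\mu=0\quad\text{for all }\varphi\in\Phi.
\end{equation}

\emph{Step 1. For $q=q(s)$ and $h=h_r$, the number $b=\int\sigma\,\psi_{k,q,h}\,d\mu$ satisfies $b^4\le C\varepsilon$.}
Assume $b\ne0$. We repeat the construction from the proof of Lemma~\ref{le:psi} with $g^t=h\,(q\cdot f)+t\,\sigma$. Since $\delta\le f_j\le k$, formula \eqref{eq:Psi} now defines $\Psi$ on a full ball of fixed radius around $(q,0)$. The first and second derivatives of $\Psi$ and the matrix $J(q,h)^{-1}$ are bounded uniformly in $s$, $r$ and $\sigma$. The curve $p(t)$ therefore exists on a fixed interval around zero, with
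$$|p(t)-q|\le C\,|t|\qquad\text{and}\qquad|p_k(t)-b\,t|\le C\,t^2.$$
Note that $|b|\le C$, and let $t$ be a sufficiently small fixed positive multiple of $b$. Then $g^t\ge c$, and $g^t$ has an exact fit whose weights $p=p(t)$ are all at least $c\,b^2$. If $g'\in\cG$ has ML weights $q'\in\partial\Delta$, it follows that
\begin{align*}
c\,b^4\ \le\ |p-q'|^2\ &\le\ C\int g^t\,\frac{((p-q')\cdot f)^2}{(p\cdot f)\,(q'\cdot f)}\,d\mu\\
&=\ C\,\Bigl(\int g^t\,\frac{p\cdot f}{q'\cdot f}\,d\mu-1\Bigr)\ \le\ C\int|g^t-g'|\,d\mu.
\end{align*}
Here we have used in turn that $G$ is positive definite, that $\int g^t\,(q'\cdot f)/(p\cdot f)\,d\mu=1$, and that $\int g'\,(p\cdot f)/(q'\cdot f)\,d\mu\le1$. So $b^4\le C\,d(g^t)$. Finally, $d(g^t)\le\varepsilon$, because $g^t\sim_\Phi g^0$ and $g^0$ has no exact fit.

\emph{Step 2. There is $\theta>0$, depending only on $k$, such that $|\int\sigma\,u^\alpha\,d\mu|\le C\varepsilon^\theta$ for all multi-indices $\alpha$.}
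The coefficients of $q^0$ in the basis formed by $q(s)$ and the $a_k(q(s),h_r)$ are bounded uniformly in $s$. Step 1 and $\int\sigma\,d\mu=0$ therefore imply that
$$F(s)\ =\ \int\frac{\sigma}{1+s\cdot u}\,d\mu\ =\ \int\sigma\,\frac{q^0\cdot f}{q(s)\cdot f}\,d\mu$$
satisfies $|F|\le C\varepsilon^{1/4}$ on $[-1,1]^D$. On the complex polydisc $\max_j|s_j|<2$, the function $F$ is holomorphic with $|F|\le2$.

By the two-constants theorem \cite[Section~4.3]{ransford}, there is an absolute constant $\theta_0\in(0,1)$ with the following property. If a holomorphic function on $\{|z|<2\}$ is bounded in modulus by $1$ there and by $\eta\le1$ on $[-1,1]$, then it is bounded by $\eta^{\theta_0}$ on $\{|z|\le1\}$. Applying this to $F/2$ in one variable after the other gives $|F|\le C\varepsilon^\theta$ on the closed unit polydisc, with $\theta=\theta_0^D/4$. By Cauchy's inequalities, the Taylor coefficients of $F$ at zero obey the same bound. The coefficient of $s^\alpha$ is a non-zero integer multiple of $\int\sigma\,u^\alpha\,d\mu$, which proves the claim.

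\emph{Step 3. Choice of $\sigma$.}
We count dimensions, as is customary for lower bounds in approximation theory. Let $n=\lceil(m+1)^{1/D}\rceil$. The polynomials of degree at most $n$ in each of $D$ variables form a space of dimension $(n+1)^D>\dim\Phi$. So it contains a polynomial $Q$, with absolute values of the coefficients summing to one, such that $\sigma=Q(u)$ satisfies \eqref{eq:sigma}. By Step 2,
$$\int Q(u)^2\,d\mu\ =\ \int\sigma\,Q(u)\,d\mu\ \le\ C\varepsilon^\theta.$$
The vector $u$ is the image of $(f_1,\ldots,f_{k-2})/f_{k-1}$ under an invertible projective map, and $f_1\le k$. Hence the $\mu$-distribution of $u$ is at least a positive multiple of Lebesgue measure on some fixed cube $A$. Expand $Q$ in the products of Legendre polynomials that are orthonormal on $A$. There are $(n+1)^D$ of them, and for each the absolute values of the coefficients sum to at most $e^{Cn}$. Therefore $1\le(n+1)^{D/2}\,e^{Cn}\,\|Q\|_{L^2(A)}$, and so $\int Q(u)^2\,d\mu\ge e^{-Cn}$. We conclude that $\varepsilon\ge e^{-Cn}\ge\exp(-C\,m^{1/D})$.
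\end{proof}

\begin{remark}
The assumptions of Theorem~\ref{th:rate} hold, for example, for normal densities on $\R^{k-1}$ with a common covariance matrix and affinely independent means, conditioned on a cube. The theorem says that the number of moments needed for a band of width $\varepsilon$ is of exact order $(\log(1/\varepsilon))^{k-2}$ as $\varepsilon\to0$. Criterion \eqref{eq:two} corresponds to the exponent zero.
\end{remark}

\section{Application to quantification problems}
\label{se:quant}

Let $f_1,\ldots,f_k$ be the feature densities of $k$ classes in a training set with class probabilities $\pi\in\Delta\setminus\partial\Delta$, and let $g$ be the feature density in a test set. The class probabilities in the test set can be estimated by ML weights $p$ or by the \emph{covariate shift estimate}
\begin{equation}\label{eq:cov}
\widetilde p_i\ =\ \E[\eta_i],\qquad\text{where }\eta_i=\frac{\pi_i\,f_i}{\pi\cdot f},\quad i=1,\ldots,k.
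\end{equation}
For $k=2$ and under \eqref{eq:two}, Corollary~2 of \cite{tasche2014} states that $\widetilde p$ lies between $\pi$ and $p$. Theorem~\ref{th:fit}~a) leads to a sharp version for all $k$ which does not require an exact fit to exist.

For a correctly specified model, $g=p\cdot f$, the possible values of $\widetilde p$ can be read off from a result of Doval and Smolin \cite[Theorem~3]{doval} in terms of completely positive matrices. The idea of reducing to features that are shared by only two classes comes from Rayo and Segal \cite{rayo}.

\begin{proposition}\label{pr:range}
Let $\pi\in\Delta\setminus\partial\Delta$ and $p\in\Delta$, and put $w_i=p_i/\pi_i$. A vector $\widetilde p$ is the covariate shift estimate in some model satisfying Assumption~\ref{as:basic} with ML weights $p$ if and only if there are numbers $b_{ij}\ge0$, $i\ne j$, such that for all $i$
\begin{equation}\label{eq:range}
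\sum_{j\ne i}b_{ij}\le\pi_i\qquad\text{and}\qquad\widetilde p_i=p_i+\sum_{j\ne i}t_{ij}\,(w_j-w_i),\quad\text{with }t_{ij}=\frac{b_{ij}\,b_{ji}}{b_{ij}+b_{ji}}.
\end{equation}
\end{proposition}

\begin{proof}
Take the $g_j$ from Theorem~\ref{th:fit}~a) and let $d\nu=\sum_j\pi_j\,g_j\,d\mu$. Then $\eta_i\,d\nu=\pi_i\,g_i\,d\mu$ and $d\Prob=(w\cdot\eta)\,d\nu$. Since $p_i\int g_i\,d\mu=p_i$, we obtain
\begin{equation}\label{eq:nu}
\int\eta_i\,d\nu\le\pi_i\qquad\text{and}\qquad\widetilde p_i-p_i=\int\eta_i\,(w\cdot\eta-w_i)\,d\nu.
\end{equation}
By Carath\'eodory's theorem, the image of $\nu$ under $\eta$ can be replaced by a finitely supported measure on $\Delta$ without changing these $2k$ integrals. Both integrands are linear on each polytope $\{x\in\Delta:w\cdot x=\text{const}\}$, and the vertices of such a polytope have at most two non-zero entries. By distributing each atom over the vertices of its polytope, we may thus assume that the measure is carried by the edges of $\Delta$.

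Let $b_{ij}$ and $t'_{ij}$ be the integrals of $x_i$ and $x_i\,x_j$ over the open edge between $e_i$ and $e_j$. Then \eqref{eq:nu} gives \eqref{eq:range} with $t'_{ij}$ in place of $t_{ij}$. Jensen's inequality for $x_i\,(1-x_i)$ shows that $t'_{ij}\le t_{ij}$. Multiplying $b_{ij}$ and $b_{ji}$ by a common factor in $[0,1]$ achieves equality.

Conversely, let $\mu$ be counting measure on the subsets of $\{1,\ldots,k\}$ with one or two elements. Define $\pi_i\,f_i$ to be $b_{ij}$ at $\{i,j\}$, to be $\pi_i-\sum_{j\ne i}b_{ij}$ at $\{i\}$, and to be zero elsewhere. Put $g=p\cdot f$ and discard the points where $g=0$. Then $T_j(p)\le1$ for all $j$, and
$$\E[\eta_i]\ =\ w_i\,\Bigl(\pi_i-\sum_{j\ne i}b_{ij}\Bigr)+\sum_{j\ne i}b_{ij}\,\frac{w_i\,b_{ij}+w_j\,b_{ji}}{b_{ij}+b_{ji}}\ =\ p_i+\sum_{j\ne i}t_{ij}\,(w_j-w_i).$$
This is the required value.
\end{proof}

\begin{corollary}\label{co:under}
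Under Assumption~\ref{as:basic}, let $p$ be ML weights and $\widetilde p$ be given by \eqref{eq:cov}. For every convex function $\chi:[0,\infty)\to\R$ and every $\lambda\ge0$,
$$\sum_i\pi_i\,\chi(\widetilde p_i/\pi_i)\ \le\ \sum_i\pi_i\,\chi(p_i/\pi_i)\qquad\text{and}\qquad\sum_{i:\,p_i>\lambda\pi_i}\widetilde p_i\ \le\sum_{i:\,p_i>\lambda\pi_i}p_i.$$
\end{corollary}

\begin{proof}
Put $t_{ii}=\pi_i-\sum_{j\ne i}t_{ij}\ge0$. The matrix $(t_{ij})$ is symmetric with row sums $\pi_i$, and $\widetilde p_i=\sum_jt_{ij}\,w_j$. Jensen's inequality gives the first claim. For the second, sum \eqref{eq:range} over $\{i:w_i>\lambda\}$. The terms with $j$ in this set cancel, and the others are non-positive.
\end{proof}

So the covariate shift estimate never indicates a larger change of the class probabilities than the ML estimate, whether the change is measured by total variation, Kullback--Leibler distance or any other divergence of this form. For $k=2$ we have $t_{12}\le\pi_1\,\pi_2$ and $w_2-w_1=(\pi_1-p_1)/(\pi_1\,\pi_2)$, and \eqref{eq:range} describes the segment between $p$ and $\pi$. For $k=3$ an individual entry $\widetilde p_i$ need not lie between $\pi_i$ and $p_i$. For instance, $\pi=\one/3$, $p=(1/2,1/3,1/6)$ and $b_{12}=b_{21}=1/6$, with all other $b_{ij}$ zero, give $\widetilde p_2=3/8$.

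\section{Conclusions}
\label{se:concl}

The assumptions of the exact fit theorem of \cite{tasche2014} can be replaced by a moment criterion which is necessary and sufficient for any number of components. For two components it reduces to the known pair of inequalities. From three components on it is an infinite sequence of conditions, and this cannot be avoided for any positive, linearly independent densities whose ratios take infinitely many values.

For bounded and non-degenerate density ratios, the criterion uses the smallest possible order of the number of moments for a given accuracy. We have not determined the best constant in the exponent of Theorem~\ref{th:rate}, nor the rate for unbounded ratios.

Even where there is no exact fit, the ML weights provide a decomposition into sub-probability densities with the prescribed ratios. This is enough to describe completely how the covariate shift and ML estimates can differ in multi-class quantification.

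\end{document}
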